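\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\bmu}{\bm\mu}
\newcommand{\bnu}{\bm\nu}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Two-Thirds Stability of the Wasserstein Shadow without Regularity of Brenier Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

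\begin{abstract}
The shadow is a Wasserstein projection of a joint law onto the couplings of given marginals. Kim proved that it is $\frac12$-H\"older in these marginals if the Brenier potentials are smooth, and Lipschitz if they are also strongly convex, and asked what happens without such regularity. We replace smoothness of the potentials by conditions on the data. The source has compact support and a positive Lipschitz density relative to the product of its own marginals, which may be discrete or singular. The reference targets satisfy a Poincar\'e and a trace inequality. The shadow is then $\frac23$-H\"older under arbitrary $W_2$ perturbations of the targets, $\frac p{p+1}$-H\"older under $W_p$ perturbations for $p\ge2$, and Lipschitz under $W_\infty$ perturbations. These exponents are optimal, and are at least twice those of the optimal plans from which the shadow is built. Strong convexity alone gives a Lipschitz bound in $W_2$. We also treat perturbations of the source.

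As an application, we show that in total dimension at least four the empirical shadow attains the rate previously known for bi-Lipschitz Brenier maps. This gives a risk bound for transfer learning with noisy responses.
\end{abstract}

\maketitle

\section{Introduction}
This paper concerns the dependence of the \emph{shadow} $\cS(\rho;\bmu)$ on a joint law $\rho$ and on target marginals $\bmu=(\mu_1,\dots,\mu_K)$. The shadow moves each block of coordinates of $\rho$ to its target along an optimal plan. It is due to Eckstein and Nutz \cite{EN}, and it is used in \cite{KKP,Kim} to combine paired and unpaired data.

Kim \cite[Theorem 2.5]{Kim} proved that if the Brenier potentials from the marginals $\rho_i$ to the $\mu_i$ have Lipschitz gradients, then the shadow is Lipschitz in $\rho$ and $\frac12$-H\"older in $\bmu$. If the potentials are also strongly convex, it is Lipschitz in both. The first problem left open in \cite[Section 6]{Kim} is stability without this regularity, in particular when the $\rho_i$ have no densities and the shadow is given by kernels.

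One can approach the problem through the stability of optimal transport itself. For a bounded source density and compact supports, M\'erigot \cite{Mer} obtained the exponent $\frac14$ in $W_1$ for Brenier maps. Ford \cite{Ford} extended this to plans with both marginals perturbed, and unbounded settings are treated in \cite{Ruan,WWa}. The exponent in $W_2$ is $\frac13$ for uniform sources on convex bodies \cite{OAI} and for log-concave sources \cite{WWb}. All these exponents are sharp, and all are smaller than Kim's.

We show that the shadow can be much more stable than the plans that define it. Suppose that $\rho$ has a positive Lipschitz density relative to the product of its marginals, and that each $\mu_i$ has, for example, a density bounded above and below on a Lipschitz domain. We assume nothing about the potentials, and nothing about the $\rho_i$ except bounded support. Then, for all $\bnu$ with $\bm W_2(\bmu,\bnu)\le1$,
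\[
W_2\bigl(\cS(\rho;\bmu),\cS(\rho;\bnu)\bigr)\le C\,\bm W_2(\bmu,\bnu)^{2/3}.
\]
The exponent $\frac23$ is optimal, while the optimal plans between such marginals have exponent at most $\frac13$. If the potentials are strongly convex, the bound is linear even when they are not differentiable. Theorem~\ref{thm:main} also allows $\rho$ to vary. Under Kim's own smoothness hypothesis, it raises $\frac12$ to $\frac23$ for every compactly supported $\rho$ once the $\mu_i$ have bounded densities. Kim's theorem is not a special case of ours, since it is dimension-free and allows unbounded sources and singular reference targets.

The gain has a simple source. The density of the shadow is a Lipschitz function of the Brenier maps going \emph{backwards}, from $\mu_i$ to $\rho_i$, and $W_2$ sees a change of density only through a negative Sobolev norm. In $L^2$, the distance of a plan from the Brenier map is bounded only by the fourth root of its suboptimality \cite{Mer,Ford}. We prove that in $H^{-1}$ it is bounded by the square root, just as for a Lipschitz map. The main tool, Lemma~\ref{lem:variable}, is a version of the oscillation estimate of Carlier, Delalande and M\'erigot \cite{CDM} in which the radius is a Sobolev function.

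We then turn to sampled data. An empirical source has no uniformly regular density relative to its marginals, but an entropy argument shows that it can be replaced by a measure that does. For bounded targets and $d\ge4$, this gives the rate that \cite[Corollary 2.7(ii)]{Kim} obtains for smooth and strongly convex potentials, with neither property assumed.

\subsection{Notation}
\begin{itemize}
\item $\R^d=\R^{d_1}\times\dots\times\R^{d_K}$. Norms are Euclidean, and $B_R$ is the closed ball of radius $R$ about $0$.
\item $\rho_i$ is the $i$-th marginal of $\rho$, $\rho^\otimes=\bigotimes_i\rho_i$, and $\mu^\otimes=\bigotimes_i\mu_i$.
\item $\Pi(\bmu)$ is the set of couplings of $\bmu$, and $\bm W_p(\bmu,\bnu)=(\sum_iW_p^2(\mu_i,\nu_i))^{1/2}$.
\item $\|U\|_p$ is the $L^p$ norm of a random vector, $\eta(g)=\int g\,d\eta$, and $s(\eta)^2=\operatorname{tr}\operatorname{Cov}(\eta)$.
\item $\|Du\|$ is the total variation on $\R^k$ of the derivative of $u\in BV(\R^k)$.
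\item $\eta^n$ is the empirical measure of $n$ independent samples from $\eta$.
\end{itemize}

\subsection{Preliminaries: Optimal Transport}
Optimality refers to the quadratic cost unless we say otherwise. Let $\mu\in\cP_2(\R^k)$ be absolutely continuous and let $\eta\in\cP(B_R)$. By Brenier's theorem \cite{Bre}, their optimal plan is unique, and it is induced by the gradient of a convex function $\psi$ with $(\nabla\psi)_\#\mu=\eta$. We can take $\psi$ to be $R$-Lipschitz on $\R^k$, by keeping only its supporting affine functions with slopes in $B_R$.

There may be no transport map in the other direction. By a \emph{Brenier potential from $\eta$ to $\mu$} we mean any proper lower semicontinuous convex function whose subdifferential contains the support of the optimal plan from $\eta$ to $\mu$. It is \emph{$\beta$-smooth} if it has a $\beta$-Lipschitz gradient on $\R^k$.

For the application we need the following result. As in \cite{Kim}, put $r_k(n)=n^{-1/4}$ for $k<4$, $r_4(n)=n^{-1/4}\sqrt{\log(1+n)}$, and $r_k(n)=n^{-1/k}$ for $k>4$.

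\begin{lemma}[{\cite[Theorem 2]{CRLVP}}]\label{lem:cost}
Let $\eta,\mu$ be probability measures on $B_R\subset\R^k$, sampled independently. Then
$\E|W_2^2(\eta^n,\mu^n)-W_2^2(\eta,\mu)|\le C(k,R)\,r_k(n)^2$.
\end{lemma}

\section{Stability of shadow and its sharpness}
\subsection{Stability}
Let $\rho\in\cP_2(\R^d)$ and $\mu_i\in\cP_2(\R^{d_i})$. A \emph{projection} $S(\rho;\bmu)$ is any minimizer of $W_2(\rho,\cdot)$ over $\Pi(\bmu)$.

\begin{definition}[Shadow \cite{EN}]
Choose optimal plans $\gamma_i=\rho_i(dx_i)\kappa_i(dy_i|x_i)$ from $\rho_i$ to $\mu_i$, and put $\kappa(dy|x)=\bigotimes_i\kappa_i(dy_i|x_i)$. The associated \emph{shadow} is $\cS(\rho;\bmu)=\int\kappa(\cdot|x)\,\rho(dx)$.
\end{definition}

Every shadow is a projection, at squared distance $\sum_iW_2^2(\rho_i,\mu_i)$ from $\rho$ \cite[Lemma 3.2]{EN}. Hence, if $(X,Y)$ is an optimal coupling of $\rho$ with any projection, then each $(X_i,Y_i)$ is optimal. The shadow is unique if the $\mu_i$ are absolutely continuous.

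Our first condition concerns the dependence between the blocks of the source.

\begin{definition}
For $R,L\ge1$, let $\cD(R,L)$ be the set of $\rho\in\cP(B_R)$ such that $\rho=f\rho^\otimes$ for some $L$-Lipschitz function $f:\R^d\to[L^{-1},L]$.
\end{definition}

By extension and truncation, it is enough to define $f$ on the support of $\rho^\otimes$. Examples are laws with a positive Lipschitz density on a product of compact sets, and finite contingency tables with positive entries. Further examples are entropic optimal couplings of arbitrary compactly supported marginals for a Lipschitz cost, because their potentials are Lipschitz. The shadow was introduced in order to study entropic couplings. The function $f$ plays the role of a vector copula density in the sense of Fan and Henry \cite{FH}.

The second condition concerns the reference targets only.

\begin{definition}
A measure $\mu\in\cP_2(\R^k)$ is \emph{$A$-admissible} if there is $w\in BV(\R^k)$ with $\mu\le w\,dy$ such that, for all bounded Lipschitz $g$,
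\begin{equation}\label{eq:adm}
\operatorname{Var}_\mu(g)\le A\int|\nabla g|^2d\mu,\qquad
\|D(g^2w)\|\le A\int(g^2+|\nabla g|^2)\,d\mu .
\end{equation}
\end{definition}

\begin{remark}
The following measures are admissible for some $A$.

(a) A density bounded above and below by positive constants on a bounded connected Lipschitz open set. Take for $w$ a multiple of the indicator of the set. Then \eqref{eq:adm} follows from the Poincar\'e inequality and the trace theorem.

(b) A density $w=e^{-V}$ that satisfies a Poincar\'e inequality, with $V\in C^2(\R^k)$ and $\Delta V\le B$ for some $B\ge0$. For compactly supported $g$, integration by parts and Young's inequality give
\[
\mu(g^2|\nabla V|^2)\le2B\mu(g^2)+4\mu(|\nabla g|^2).
\]
A cutoff extends this to bounded Lipschitz $g$, and \eqref{eq:adm} follows. This covers the strongly log-concave targets of \cite[Corollary 2.6]{Kim}.
\end{remark}

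We can now state the main result. For $p=\infty$ we read $\frac p{p+1}$ as $1$.

\begin{theorem}[Stability of shadow]\label{thm:main}
Let $\rho\in\cP(B_R)$, let each $\mu_i$ be $A$-admissible, and let $\nu_i\in\cP_2(\R^{d_i})$ be arbitrary. For $p\in[2,\infty]$ put
\begin{equation}\label{eq:psi1}
\Psi=\bm W_p(\bmu,\bnu)^{\frac p{p+1}}+\bm W_p(\bmu,\bnu).
\end{equation}
If for each $i$ there is an $\alpha$-strongly convex Brenier potential from $\rho_i$ to $\mu_i$, one may instead put
\begin{equation}\label{eq:psi2}
\Psi=(1+\alpha^{-1/2})\,\bm W_2(\bmu,\bnu).
\end{equation}
\begin{enumerate}
\item[(i)] If $\rho,\xi\in\cD(R,L)$, then every shadow $\cS(\xi;\bnu)$ satisfies
\[
\bm W_2(\bmu,\bnu)\le W_2\bigl(\cS(\rho;\bmu),\cS(\xi;\bnu)\bigr)\le C\bigl(W_2(\rho,\xi)^{1/2}+\Psi\bigr),\qquad C=C(d,R,A,L).
\]
\item[(ii)] Suppose that $\rho\in\cD(R,L)$, that the $\rho_i$ have densities bounded by $M$, and that the $\nu_i$ are supported in $B_R$. Then for every $\xi\in\cP_2(\R^d)$ and every projection $S(\xi;\bnu)$,
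\[
W_2\bigl(\cS(\rho;\bmu),S(\xi;\bnu)\bigr)\le C\bigl(W_2(\rho,\xi)^{1/3}+\Psi\bigr),\qquad C=C(d,R,A,L,M).
\]
\item[(iii)] Suppose that there are $\beta$-smooth Brenier potentials from $\rho_i$ to $\mu_i$. Then for every $\xi\in\cP_2(\R^d)$ and every projection $S(\xi;\bnu)$,
\[
W_2\bigl(\cS(\rho;\bmu),S(\xi;\bnu)\bigr)\le C\bigl(W_2(\rho,\xi)+\Psi\bigr),\qquad C=C(d,R,A,\beta).
\]
In this part, admissibility can be weakened to $\mu_i\le w_i\,dy$ for some $w_i\in BV$ with $\|Dw_i\|\le A$.
\end{enumerate}
\end{theorem}

Part (i) is the core of the theorem. Part (ii) combines it with the coercivity argument of \cite{Mer,Ford}, and we claim neither novelty nor optimality for its exponent $\frac13$. In (iii) the $\mu_i$ have bounded supports, so the weakened condition holds whenever their densities are bounded.

\begin{remark}
Some restriction on $\xi$ is necessary in (i). Take $\rho=\delta_0$, whose shadow is $\mu^\otimes$. For any $\pi\in\Pi(\bmu)$, the measure $\xi=(\eps\,\mathrm{Id})_\#\pi$ tends to $\rho$ as $\eps\to0$, but its shadow is always $\pi$. Moreover, every $\pi\in\Pi(\bmu)$ is a projection of $\delta_0$, so (i) cannot hold for all projections.
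\end{remark}

\subsection{Sharpness}
All the examples below have $K=2$ and $(d_1,d_2)=(2,1)$, and are supported in a fixed ball. The constants $c,C>0$ are absolute, and $\eps$ runs through a sequence tending to $0$.

\begin{proposition}\label{prop:sharp}\leavevmode
\begin{enumerate}
\item[(i)] There is one pair $(\rho,\bmu)$ satisfying the hypotheses of all three parts of Theorem~\ref{thm:main}, and there are $\bnu^\eps$, such that for all $p\in[2,\infty]$
\[
\bm W_p(\bmu,\bnu^\eps)\le C\eps^{1+1/p},\qquad W_2\bigl(\cS(\rho;\bmu),\cS(\rho;\bnu^\eps)\bigr)\ge c\eps .
\]
\item[(ii)] There are a fixed admissible $\bmu$ and $\rho^\eps,\xi^\eps\in\cD(C,C)$ such that
\[
W_2(\rho^\eps,\xi^\eps)\le\eps^2,\qquad W_2\bigl(\cS(\rho^\eps;\bmu),\cS(\xi^\eps;\bmu)\bigr)\ge c\eps .
\]
\item[(iii)] There are a fixed admissible $\bmu$, three-point laws $\rho^\eps$, and $\bnu^\eps$ such that for all $p\in[2,\infty]$
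\[
\bm W_p(\bmu,\bnu^\eps)\le\eps^{1+1/p},\qquad W_2\bigl(\cS(\rho^\eps;\bmu),\cS(\rho^\eps;\bnu^\eps)\bigr)\ge c\sqrt\eps .
\]
The optimal plans from $\rho_1^\eps$ to $\mu_1$ and to $\nu_1^\eps$ are also at $W_2$ distance at least $c\sqrt\eps$.
\end{enumerate}
\end{proposition}

Thus $\frac p{p+1}$ is optimal in every part of Theorem~\ref{thm:main}, and $\frac12$ is optimal in its first part. By (iii), the optimal plans have at most half the exponent of the shadow, and the condition on the dependence cannot simply be dropped.

\section{Application to Transfer Learning}
Suppose that we observe $m$ paired samples from $\rho$ and $n_i$ samples from each $\mu_i$, all independent. Let $\widehat\cS$ be the shadow of $\rho^m$ onto $\Pi(\mu_1^{n_1},\dots,\mu_K^{n_K})$. We require that the $i$-th optimal plan be chosen as a measurable function of $(\rho_i^m,\mu_i^{n_i})$, so that ties are broken without looking at the pairing.

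\begin{theorem}[Sample complexity]\label{thm:stat}
Let $\rho\in\cD(R,L)$. Let each $\mu_i$ be $A$-admissible and supported in $B_R$, with density at most $M$. Then, for $m\ge2$ and $C=C(d,R,A,L,M)$,
\[
\E\,W_2^2\bigl(\cS(\rho;\bmu),\widehat\cS\bigr)\le C\Bigl(r_d(m)^2+\sqrt{\tfrac{\log m}m}+\sum_{i=1}^Kr_{d_i}(n_i)^2\Bigr).
\]
For $d\ge4$ the middle term is absorbed by the first.
\end{theorem}

If all $d_i>4$, the error in $W_2$ is of order $m^{-1/d}+\sum_in_i^{-1/d_i}$. For smooth potentials that are not strongly convex, \cite[Corollary 2.7(i)]{Kim} has $n_i^{-1/(2d_i)}$ in place of $n_i^{-1/d_i}$. Our dependence on $n_i$ cannot be improved, because a bounded density is at distance at least $cn_i^{-1/d_i}$ from every measure with $n_i$ atoms.

Now let $K=2$, with the two blocks representing covariate and response. As in \cite[Section 3]{Kim}, model the target pair by $(U,V)\sim\cS(\rho;\bmu)$. In \cite{Kim} the response is a function of the covariate. Here it is noisy, and the source labels may be discrete. Put $\mathcal R(g)=\|V-g(U)\|_2$, and let $\widehat g$ minimize $\int|v-g(u)|^2d\widehat\cS$ over $\lambda$-Lipschitz maps.

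\begin{corollary}\label{cor:tl}
Under the hypotheses of Theorem~\ref{thm:stat}, with $d\ge4$,
\[
\E\,\mathcal R(\widehat g)\le\inf_{\operatorname{Lip}(g)\le\lambda}\mathcal R(g)+C\sqrt{1+\lambda^2}\,\bigl(r_d(m)+r_{d_1}(n_1)+r_{d_2}(n_2)\bigr).
\]
\end{corollary}

\section{Proof for stability and sharpness}
\subsection{Proof of Theorem~\ref{thm:main}}
For a convex $R$-Lipschitz function $\psi:\R^k\to\R$, define the Fenchel gap and the maximal second difference by
\[
\cF(x,y)=\psi^*(x)+\psi(y)-\ip xy,\qquad
\omega(y,t)=\max_{|h|\le t}\{\psi(y+h)+\psi(y-h)-2\psi(y)\}.
\]
We have $\cF\ge0$. The function $\omega$ is continuous, it is nondecreasing in $t$, and $0\le\omega(y,t)\le2Rt$.

The first lemma restates known facts in terms of $\omega$. Compare \cite[Lemma 2.4]{Ford} for (a), and \cite{CDM,WWa} for (c).

\begin{lemma}\label{lem:omega}
Let $t\ge0$.
\begin{enumerate}
\item[(a)] If $\psi$ is differentiable at $y$, then $t|x-\nabla\psi(y)|\le\cF(x,y)+\omega(y,t)$ for all $x$.
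\item[(b)] $\omega(y,t)\le2\omega(y',t+|y-y'|)$ for all $y,y'$.
\item[(c)] $\int\omega(y,t)u(y)\,dy\le k^2Rt^2\|Du\|$ for all nonnegative $u\in BV(\R^k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $|h|\le t$. By the definition of $\psi^*$, we have $\cF(x,y)\ge\ip xh-\psi(y+h)+\psi(y)$. Hence
\[
\cF(x,y)+\omega(y,t)\ge\ip xh+\psi(y-h)-\psi(y)\ge\ip{x-\nabla\psi(y)}h .
\]
Maximize over $h$.

(b) Subtract from $\psi$ a supporting affine function at $y'$. The difference has the same second differences as $\psi$, and on the ball of radius $r$ about $y'$ it takes values in $[0,\omega(y',r)]$. Take $r=t+|y-y'|$.

(c) The second difference is a nonnegative, even, convex function of $h$. The ball $B_t$ lies in the convex hull of the points $\pm h_j$, where $h_j=\sqrt k\,te_j$. So $\omega(y,t)$ is at most the sum of the second differences at $h_1,\dots,h_k$. The integral of the $j$-th one against $u$ equals
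\[
\int\bigl(u(y)-u(y+h_j)\bigr)\bigl(\psi(y+h_j)-\psi(y)\bigr)\,dy\le R|h_j|^2\|Du\|.\qedhere
\]
\end{proof}

The next lemma allows the radius to vary. Its proof uses the dyadic truncation behind Maz'ya's capacitary inequalities \cite{Maz}.

\begin{lemma}\label{lem:variable}
If $\mu$ is $A$-admissible and $g$ is bounded and Lipschitz, then
\[
\int\omega(y,|g(y)|)\,d\mu(y)\le16k^2RA\int(g^2+|\nabla g|^2)\,d\mu .
\]
\end{lemma}

\begin{proof}
For $j\in\mathbb Z$ let $g_j=\min\{(|g|-2^{j-1})_+,2^{j-1}\}$ and $E_j=\{2^j<|g|\le2^{j+1}\}$. On $E_j$ we have $g_j^2=4^{j-1}$. By Lemma~\ref{lem:omega}(c) and \eqref{eq:adm},
\begin{align*}
\int_{E_j}\omega(y,|g|)\,d\mu
&\le4^{1-j}\int\omega(y,2^{j+1})\,g_j^2w\,dy\\
&\le16k^2R\|D(g_j^2w)\|\le16k^2RA\int(g_j^2+|\nabla g_j|^2)\,d\mu .
\end{align*}
Since $\sum_jg_j=|g|$, we have $\sum_jg_j^2\le g^2$. Also $\sum_j|\nabla g_j|^2\le|\nabla g|^2$ almost everywhere. Sum over $j$ and use $\omega(y,0)=0$.
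\end{proof}

From now on, $\psi_i$ is convex and $R$-Lipschitz with $(\nabla\psi_i)_\#\mu_i=\rho_i$, and $\cF_i,\omega_i$ are the associated functions. We write $\psi(y)=\sum_i\psi_i(y_i)$.

If $\rho=f\rho^\otimes$, then $\rho(dx)\kappa(dy|x)=f(x)\bigotimes_i\gamma_i(dx_i,dy_i)$. So a shadow is obtained by drawing independent pairs $(X_i,Y_i)\sim\gamma_i$ and reweighting by $f(X)$. In particular,
\begin{equation}\label{eq:density}
\cS(\rho;\bmu)=f(\nabla\psi(y))\,\mu^\otimes(dy).
\end{equation}
The following proposition is the square-root bound described in the introduction.

\begin{proposition}\label{prop:core}
Let $\rho=f\rho^\otimes\in\cD(R,L)$ and let the $\mu_i$ be $A$-admissible. Let $X,Y,Z$ be square integrable random vectors in $\R^d$ with $Z\sim\mu^\otimes$. Let $F$ be a random variable with $0\le F\le L^2$ and $\E F=1$, and let $\pi$ be the law of $Y$ under $F\,d\mathbb P$. Then
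\[
W_2^2\bigl(\cS(\rho;\bmu),\pi\bigr)\le C(d,R,A,L)\Bigl(\|Y-Z\|_2^2+\|F-f(X)\|_2^2+\sum_i\E\,\cF_i(X_i,Z_i)\Bigr).
\]
\end{proposition}

\begin{proof}
Write $\Gamma$ for the last sum, which we may assume finite. Let $\pi_0=\cS(\rho;\bmu)$, and let $\pi_1$ be the law of $Z$ under $F\,d\mathbb P$. Since $W_2(\pi_1,\pi)\le L\|Y-Z\|_2$, it suffices to bound $W_2(\pi_0,\pi_1)$.

Let $g$ be bounded and Lipschitz with $\mu^\otimes(g)=0$, and put $N^2=\mu^\otimes(|\nabla g|^2)$. The Poincar\'e inequality tensorizes, so $\mu^\otimes(g^2)\le AN^2$. For $\lambda>0$, apply Lemma~\ref{lem:omega}(a) with $t=\lambda|g(Z)|$. Then apply Lemma~\ref{lem:variable} in the variable $y_i$, with the other variables fixed. This gives
\[
\lambda\,\E\bigl[|g(Z)|\,|X-\nabla\psi(Z)|\bigr]\le\Gamma+\sum_i\E\,\omega_i(Z_i,\lambda|g(Z)|)\le\Gamma+C\lambda^2N^2 .
\]
Optimizing in $\lambda$, we obtain $\E[|g(Z)|\,|X-\nabla\psi(Z)|]\le CN\sqrt\Gamma$. By \eqref{eq:density} and the Lipschitz bound on $f$,
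\[
\pi_1(g)-\pi_0(g)=\E\bigl[g(Z)\bigl(F-f(\nabla\psi(Z))\bigr)\bigr]\le CN\bigl(\|F-f(X)\|_2+\sqrt\Gamma\bigr).
\]
We have $\mu^\otimes\le L\pi_0$, and the left side is unchanged when a constant is added to $g$. So for all bounded Lipschitz $g$,
\begin{equation}\label{eq:Hminus}
\pi_1(g)-\pi_0(g)\le\delta\,\|\nabla g\|_{L^2(\pi_0)},\qquad\delta=C\bigl(\|F-f(X)\|_2+\sqrt\Gamma\bigr).
\end{equation}

By Peyre's inequality \cite{Pey}, this gives $W_2(\pi_0,\pi_1)\le2\delta$. We recall the Hopf--Lax proof (see \cite{AST,Led}), which needs only these test functions. Put $g_t(y)=\inf_z\{g(z)+|y-z|^2/2t\}$ and $g_0=g$. This function is bounded and Lipschitz in $(t,y)$, and $\partial_tg_t=-\frac12|\nabla g_t|^2$ almost everywhere. Let $\pi_t=\pi_1+(1-t)^2(\pi_0-\pi_1)$. These measures are absolutely continuous, and $\pi_t\ge(1-t)^2\pi_0$. With $N_t=\|\nabla g_t\|_{L^2(\pi_0)}$, \eqref{eq:Hminus} gives for almost every $t$
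\[
\frac d{dt}\pi_t(g_t)\le2(1-t)\delta N_t-\tfrac12(1-t)^2N_t^2\le2\delta^2 .
\]
Thus $\pi_1(g_1)-\pi_0(g)\le2\delta^2$, and Kantorovich duality yields $\frac12W_2^2(\pi_0,\pi_1)\le2\delta^2$.
\end{proof}

It remains to estimate the gap. We glue couplings as in \cite{LN,BM,Kim}, and use Lemma~\ref{lem:omega}(a) to absorb the cross term.

\begin{lemma}\label{lem:gap}
Fix $i$. Let $X\sim\rho_i$ and $Z\sim\mu_i$, and let $(X',Y)$ be an optimal coupling of two laws in $\cP_2(\R^{d_i})$, all on one probability space. Put
\[
a=\|X-X'\|_2,\qquad b=\|Y-Z\|_2,\qquad\Omega=\E\,\omega_i(Z,2|Y-Z|).
\]
Then
\begin{equation}\label{eq:gap1}
\E\,\cF_i(X,Z)\le\Omega+4a\bigl(b+s(\mu_i)\bigr).
\end{equation}
If $T$ is the gradient of a $\beta$-smooth Brenier potential $\varphi$ from $\rho_i$ to $\mu_i$, then
\begin{equation}\label{eq:gap2}
\|Z-T(X)\|_2\le4\beta a+\sqrt{2\beta(\Omega+4ab)}.
\end{equation}
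\end{lemma}

\begin{proof}
Let $\bar X=\nabla\psi_i(Z)$. Then $\cF_i(\bar X,Z)=0$, which shows that $\psi_i^*\in L^1(\rho_i)$. Since $X$ and $\bar X$ have the same law,
\[
\Gamma:=\E\,\cF_i(X,Z)=\E\ip{\bar X-X}Z<\infty .
\]
Enlarge the probability space to obtain $\bar X'$ such that $(\bar X,\bar X')$ has the law of $(X,X')$. The vector $U=(X'-X)-(\bar X'-\bar X)$ has mean zero, and $\|U\|_2\le2a$. By the optimality of $(X',Y)$,
\[
0\le\E\ip{X'-\bar X'}Y=-\Gamma+\E\ip{X-\bar X}{Y-Z}+\E\ip UY .
\]
Lemma~\ref{lem:omega}(a) with $t=2|Y-Z|$ bounds the middle term by $\frac12(\Gamma+\Omega)$. Therefore
\begin{equation}\label{eq:gap3}
\Gamma\le\Omega+4ab+2\,\E\ip UZ .
\end{equation}
As $\E\ip UZ=\E\ip U{Z-\E Z}\le2a\,s(\mu_i)$, we get \eqref{eq:gap1}.

In the smooth case $Z=T(\bar X)$, by uniqueness of the optimal plan. Put $\Delta=\|Z-T(X)\|_2$. Then
\[
\E\ip UZ=\E\ip{X'-X}{Z-T(X)}\le a\Delta .
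\]
Convexity and smoothness give $\varphi(X)-\varphi(\bar X)-\ip Z{X-\bar X}\ge|T(X)-Z|^2/2\beta$, so $\Gamma\ge\Delta^2/2\beta$. By \eqref{eq:gap3}, $\Delta^2\le2\beta(\Omega+4ab)+4\beta a\Delta$, which implies \eqref{eq:gap2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\Psi<\infty$. We first choose couplings $(Y_i,Z_i)$ of $\nu_i$ and $\mu_i$ such that $b_i=\|Y_i-Z_i\|_2$ and $\Omega_i=\E\,\omega_i(Z_i,2|Y_i-Z_i|)$ satisfy
\begin{equation}\label{eq:choice}
b_i^2+\Omega_i\le C\Psi^2 .
\end{equation}

For \eqref{eq:psi1}, take a $W_p$-optimal coupling, and put $t=W_p(\mu_i,\nu_i)^{p/(p+1)}$. Then $b_i\le W_p(\mu_i,\nu_i)$. Taking $g=1$ in \eqref{eq:adm} gives $\|Dw_i\|\le A$, so Lemma~\ref{lem:omega}(c) yields
\[
\Omega_i\le\E\,\omega_i(Z_i,2t)+4R\,\E\bigl[|Y_i-Z_i|\mathbf 1_{\{|Y_i-Z_i|>t\}}\bigr]\le4d_i^2RAt^2+4Rt^2 .
\]
Indeed, the last expectation vanishes if $p=\infty$ or $t=0$, and otherwise it is at most $t^{1-p}W_p^p(\mu_i,\nu_i)=t^2$.

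For \eqref{eq:psi2}, take a $W_2$-optimal coupling. If $\varphi_i$ is the strongly convex potential, choose $\psi_i(y)=\sup_{x\in B_R}\{\ip xy-\varphi_i(x)\}$. This function is $R$-Lipschitz and $\alpha^{-1}$-smooth. Its gradient pushes $\mu_i$ to $\rho_i$, since $\nabla\psi_i(y)=x$ whenever $x\in B_R$ and $y\in\partial\varphi_i(x)$. Now $\omega_i(y,t)\le t^2/\alpha$, so $\Omega_i\le4b_i^2/\alpha$. This proves \eqref{eq:choice} in both cases.

Write $a=W_2(\rho,\xi)$, and note that $\sum_iW_2^2(\rho_i,\xi_i)\le a^2$. The same inequality, applied to the two shadows, is the lower bound in (i).

(i) Let $\rho=f\rho^\otimes$ and $\xi=f'\xi^\otimes$. By gluing, construct quadruples $(X_i,X_i',Y_i,Z_i)$, independent over $i$, as follows. The pair $(X_i,X_i')$ is optimal for $(\rho_i,\xi_i)$. The pair $(X_i',Y_i)$ follows the $i$-th plan defining $\cS(\xi;\bnu)$. The pair $(Y_i,Z_i)$ is as in \eqref{eq:choice}. Then $Z\sim\mu^\otimes$, and the law of $Y$ under the weight $F=f'(X')$ is $\cS(\xi;\bnu)$.

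We bound the terms in Proposition~\ref{prop:core}. The first is at most $C\Psi^2$. We have $a\le2R$, and $s(\mu_i)^2\le d_iA$ by the Poincar\'e inequality. So \eqref{eq:gap1} gives $\E\,\cF_i(X_i,Z_i)\le C(\Psi^2+a)$. For the remaining term put $h=f-f'$. The functions $h$ and $hf'$ are $C$-Lipschitz, and $W_2(\rho^\otimes,\xi^\otimes)\le a$. Hence
\[
\int h^2d\rho^\otimes=\int h\,d(\rho-\xi)+\int hf'\,d(\xi^\otimes-\rho^\otimes)\le Ca .
\]
It follows that $\|F-f(X)\|_2\le La+\|h\|_{L^2(\rho^\otimes)}\le C\sqrt a$. This proves (i).

In the other two parts, let $(X,X')$ be optimal for $(\rho,\xi)$, and let $(X',Y)$ be optimal for $(\xi,S(\xi;\bnu))$. Recall that each $(X_i',Y_i)$ is then optimal.

(ii) By (i) with $\xi=\rho$, it suffices to compare $\cS(\rho;\bnu)$ with $S(\xi;\bnu)$. Let $\chi_i$ be convex and $R$-Lipschitz with $(\nabla\chi_i)_\#\rho_i=\nu_i$, so that $\cS(\rho;\bnu)$ is the law of $(\nabla\chi_i(X_i))_i$. Put $V_i=Y_i-\nabla\chi_i(X_i)$. Optimality gives $\E\ip{X_i'}{V_i}\ge0$, so
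\[
G_i:=\E\bigl[\chi_i^*(Y_i)+\chi_i(X_i)-\ip{X_i}{Y_i}\bigr]=-\E\ip{X_i}{V_i}\le\E\ip{X_i'-X_i}{V_i}\le a\|V_i\|_2 .
\]
Apply Lemma~\ref{lem:omega}(a) and (c) to $\chi_i$, with $u=M\mathbf 1_{B_R}$. We get $t\,\E|V_i|\le G_i+Ct^2$ for all $t>0$. Thus $\|V_i\|_2^2\le2R\,\E|V_i|\le C\sqrt{G_i}$, and so $\|V_i\|_2^3\le Ca$. This proves (ii).

(iii) Glue $Z_i$ to $Y_i$ as in \eqref{eq:choice}, and let $T_i$ be the gradient of the smooth potential. The shadow $\cS(\rho;\bmu)$ is the law of $(T_i(X_i))_i$. By \eqref{eq:gap2},
\[
\|Y_i-T_i(X_i)\|_2\le b_i+4\beta a+\sqrt{2\beta(\Omega_i+4ab_i)}\le C(a+\Psi).
\]
This proves (iii). The argument used admissibility only through $\mu_i\le w_i\,dy$ and $\|Dw_i\|\le A$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}
Here points of $\R^2\times\R$ are written $(x,z)$ or $(y,z)$, and subscripts on vectors denote coordinates in $\R^2$. We take $\eps\le\frac14$.

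\begin{proof}[Proof of (i)]
Let $Z\sim\mu_1$ be uniform on $\{|y_1|+|y_2|<1\}$. Put $q(y)=(\operatorname{sgn}y_1,\operatorname{sgn}y_2)$, and let $\rho_1$ be the law of $X=Z+q(Z)$. Let $\rho_2=\mu_2=\nu_2^\eps$ be uniform on $[-1,1]$, and set $\rho=(1+x_1z/4)\,\rho_1\otimes\rho_2$.

Let $J(y_1,y_2)=(-y_2,y_1)$ and $P_\eps=(I-\eps J)[-1,1]^2$. Let $T_\eps$ be the gradient of the convex, $1$-smooth function $\frac12\operatorname{dist}^2(\cdot,P_\eps)$. Then $T_0(X)=Z$, so $(\rho,\bmu)$ satisfies all the hypotheses. Put $\nu_1^\eps=(T_\eps)_\#\rho_1$.

For $q\in\{\pm1\}^2$, a vector $v$ is an outer normal to $P_\eps$ at the vertex $(I-\eps J)q$ exactly when $(I+\eps J)v$ lies in the closed quadrant containing $q$. Suppose that $4\eps\le|y_1|,|y_2|\le2$ and $q=q(y)$. Then $v=y+\eps Jq$ is such a normal, because the coordinates of $(I+\eps J)v-y=\eps Jy+\eps Jq-\eps^2q$ are at most $4\eps$ in absolute value. For these $y$ we therefore have
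\begin{equation}\label{eq:slide}
T_\eps(y+q(y))=y+\eps Jq(y).
\end{equation}
Using this at $y=Z+4\eps q(Z)$, and using that $T_\eps$ is $1$-Lipschitz, we also get $|T_\eps(X)-Z|\le C\eps$ almost surely.

Let $\Phi$ move each point counterclockwise along its level curve of $|y_1|+|y_2|$ by arc length $\sqrt2\,\eps$. By the coarea formula, $\Phi$ preserves $\mu_1$. Outside the event $\{\min_j|Z_j|<4\eps\}$, which has probability $O(\eps)$, we have $\Phi(Z)=Z+\eps Jq(Z)=T_\eps(X)$. Hence
\[
W_p(\mu_1,\nu_1^\eps)\le\|\Phi(Z)-T_\eps(X)\|_p\le C\eps^{1+1/p}.
\]
On the other hand, \eqref{eq:slide} gives
\[
\int y_2z\,d\bigl(\cS(\rho;\bnu^\eps)-\cS(\rho;\bmu)\bigr)=\tfrac1{12}\E\bigl[X_1(T_\eps(X)-Z)_2\bigr]=\tfrac\eps{12}\E|X_1|+O(\eps^2).
\]
Since $|X_1|\ge1$ and $y_2z$ is Lipschitz on bounded sets, the lower bound follows.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $\mu_1$ be uniform on $[0,1]\times[-1,1]$ and $\mu_2$ uniform on $[-1,1]$. Let $\eps=1/N$ with $N$ even. For $t\in\{0,1\}$ and $1\le k\le N$, put $x^{k,t}=(k\eps,\,t(-1)^k\eps^2/4)$ and
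\[
\eta_t=\eps\sum_{k=1}^N\delta_{x^{k,t}}\otimes\bigl(1+(-1)^k\eps z/2\bigr)\mu_2(dz).
\]
The points $x^{k,t}$ are $\eps$-separated, so $\eta_t\in\cD(C,C)$. Also $W_2(\eta_0,\eta_1)\le\eps^2/4$. We take $\rho^\eps=\eta_0$ and $\xi^\eps=\eta_1$.

Put $b_0=0$, $b_N=1$, and $b_k=k\eps+t(-1)^k\eps y_2/2$ for $0<k<N$. These numbers increase with $k$ when $|y_2|<1$. On the cell $\{b_{k-1}<y_1<b_k\}$, which has $\mu_1$-mass $\eps$, the convex function
\[
\ip{x^{1,t}}y+\sum_{k=1}^{N-1}\bigl(\ip{x^{k+1,t}-x^{k,t}}y-k\eps^2\bigr)_+
\]
has gradient $x^{k,t}$. Its gradient is therefore the Brenier map from $\mu_1$ to the first marginal of $\eta_t$. Since $\sum_k(-1)^k(b_k-b_{k-1})=t(1-\eps)y_2$, formula \eqref{eq:density} gives
\[
\int y_2z\,d\cS(\eta_t;\bmu)=\frac{t\eps(1-\eps)}{18}.
\]
The lower bound follows as in (i).
\end{proof}

\begin{proof}[Proof of (iii)]
Let $\mu_1$ be uniform on $[0,1]^2$, and let $\mu_2=\nu_2^\eps$ be uniform on $[0,1]$. Put
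\[
\rho^\eps=\eps\,\delta_{(0,0)}+(\tfrac12-\eps)\,\delta_{(e_1,2)}+\tfrac12\,\delta_{(2e_1,1)} .
\]
Obtain $\nu_1^\eps$ from $\mu_1$ by translating the mass in $[0,\eps]\times[\frac12,1]$ by $\eps e_1$, and the mass in $[\eps,2\eps]\times[0,\frac12]$ by $-\eps e_1$. Then $W_p(\mu_1,\nu_1^\eps)\le\eps^{1+1/p}$, and $y_1$ is still uniform under $\nu_1^\eps$. In both shadows, the three atoms are therefore sent respectively into
\[
\{y_1\le\eps,\ z\le\eps\},\qquad\{z\ge\tfrac12+\eps\},\qquad\{y_1\ge\tfrac12\}.
\]
For $\bnu^\eps$, the first piece lies in $\{y_2\le\frac12\}$. The box $[0,\eps]\times[\frac34,1]\times[0,\eps]$ thus has mass $\eps/4$ under $\cS(\rho^\eps;\bmu)$, and it is at distance at least $\frac14$ from the support of $\cS(\rho^\eps;\bnu^\eps)$. So the distance between the shadows is at least $\sqrt\eps/8$. For the plans, argue in the same way with the set $\{x=0,\ y_2\ge\frac34\}$.
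\end{proof}

\section{Proof for transfer learning}
\subsection{Proof of Theorem~\ref{thm:stat}}
Let $X^1,\dots,X^m$ be the sample from $\rho=f\rho^\otimes$. From its first $n$ points form
\[
\tau^n=\rho_1^n\otimes\dots\otimes\rho_K^n,\qquad\sigma^n=f\tau^n,\qquad\zeta_n=\sigma^n(\R^d).
\]
The mass $\zeta_n$ is the average of $f(X_1^{k_1},\dots,X_K^{k_K})$ over all index tuples. Tuples with distinct entries contribute terms of mean $1$, and the other tuples form a fraction $O(1/n)$. Changing one observation changes $\zeta_n$ by $O(1/n)$. With the Efron--Stein inequality, this gives
\begin{equation}\label{eq:mass}
|\E\zeta_n-1|\le C/n,\qquad\E(\zeta_n-1)^2\le C/n .
\end{equation}

We want to replace $\rho^m$ by $\sigma^m$. The difficulty is that the transport kernels depend on the sample through $\tau^m$. The conditional law of a sample given its empirical marginals was studied asymptotically by Harchaoui, Liu and Pal \cite{HLP}. We need a finite-sample bound for test functions that depend on those marginals.

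\begin{lemma}\label{lem:pair}
Let $G_1,\dots,G_N$ be nonnegative measurable functions of $(\tau^m,x)$ with $\sum_jG_j=1$. Then, integrating in $x$,
\[
\E\sum_{j=1}^N|\rho^m(G_j)-\sigma^m(G_j)|\le C\sqrt{\frac{N+\log m}m}.
\]
\end{lemma}

\begin{proof}
Let $\theta^n$ be the conditional law of $X^n$ given $\tau^n$. We first compare it with $\sigma^n$. Let $\mathbb Q$ be the probability under which the $X^k$ are independent with law $\rho^\otimes$. Put $\Lambda_0=1$ and
\[
\Lambda_n=\E_{\mathbb Q}\Bigl[\prod_{k\le n}f(X^k)\Bigm|\tau^n\Bigr].
\]
Under $\mathbb Q$, the conditional law of $X^n$ given $\tau^n$ is $\tau^n$. The pairs $(\tau^n,X^n)$ and $(\tau^{n-1},X^n)$ generate the same $\sigma$-field, on which $d\mathbb P/d\mathbb Q=\Lambda_{n-1}f(X^n)$. By Bayes' formula, $\frac{d\theta^n}{d\sigma^n}(X^n)=\Lambda_{n-1}/\Lambda_n$. Therefore
\[
\E\,\mathrm{KL}(\theta^n\,|\,\sigma^n/\zeta_n)=\E\log\Lambda_{n-1}-\E\log\Lambda_n+\E\log\zeta_n .
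\]
We have $\E\log\zeta_n\le C/n$ by \eqref{eq:mass}, and $\E\log\Lambda_m\ge0$ because it is a relative entropy. So the sum of the left sides over $n\le m$ is at most $C\log m$. Write $\operatorname{av}$ for the average over $m/2<n\le m$. Pinsker's inequality and \eqref{eq:mass} give
\begin{equation}\label{eq:tv}
\operatorname{av}\E\|\theta^n-\sigma^n\|_{\mathrm{TV}}\le C\sqrt{(\log m)/m}.
\end{equation}

For $G=G_j$, write $\rho^m(G)-\sigma^m(G)$ as
\begin{multline*}
\bigl[\rho^m(G)-\operatorname{av}G(X^n)\bigr]+\operatorname{av}\bigl[G(X^n)-\theta^n(G)\bigr]\\
+\operatorname{av}\bigl[\theta^n(G)-\sigma^n(G)\bigr]+\operatorname{av}\bigl[\sigma^n(G)-\sigma^m(G)\bigr].
\end{multline*}
The expected absolute values of the third terms, summed over $j$, are bounded by \eqref{eq:tv}.

Given $\rho^m$, the function $G$ is fixed and the sample is in uniformly random order. The first term is thus an error of sampling without replacement. Since $G^2\le G$, its second moment is at most $\frac2m\E\rho^m(G)$.

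The $\sigma$-fields $\mathcal G_n$ generated by $(\tau^n,X^{n+1},\dots,X^m)$ decrease with $n$. The function $G$ is determined by each of them, and $X^n$ is $\mathcal G_{n-1}$-measurable. By independence, $X^n$ has conditional law $\theta^n$ given $\mathcal G_n$. So the second term is an average of reverse martingale differences, and its second moment is also at most $\frac2m\E\rho^m(G)$.

For the fourth term, condition on $\rho^m$ and list its points, with multiplicity, as $x^1,\dots,x^m$. The first $n$ observations correspond to a uniformly random $n$-element set $I$ of indices. For $n>m/2$,
\[
\sigma^n(G)-\sigma^m(G)=m^{-K}\sum_{\bm k}(fG)(x_1^{k_1},\dots,x_K^{k_K})\,(u_{\bm k}-1),
\]
where $u_{\bm k}=(m/n)^K\mathbf 1_{\{k_1,\dots,k_K\in I\}}\le2^K$. We have $\E u_{\bm k}=1+O(1/m)$, except for a fraction $O(1/m)$ of the tuples. As $\sum_jfG_j\le L$, the absolute conditional means sum over $j$ to at most $C/m$. If $\bm k$ and $\bm l$ have no entry in common, then $\operatorname{Cov}(u_{\bm k},u_{\bm l})\le0$. For each $\bm k$, the remaining $\bm l$ form a fraction at most $K^2/m$. Since $0\le fG\le L$, the conditional variance is at most $C\sigma^m(G)/m$.

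Finally, $\sum_j(\rho^m(G_j)+\sigma^m(G_j))\le1+L$. By the Cauchy--Schwarz inequality, the first, second and fourth terms contribute at most $C\sqrt{N/m}$ in total.
\end{proof}

We also use the standard dyadic coupling; see \cite{FG,WB}. Let $\eta,\eta'$ be probability measures on a half-open cube $Q_0\subset\R^k$, with dyadic partitions $\mathcal Q_\ell$. Fix a level $\ell_0$. Match as much mass as possible inside each cube of level $\ell_0$. Then match as much of the rest as possible inside each cube of level $\ell_0-1$, and so on, always using product couplings. The result is a coupling $\sum_Q\pi_Q$ in which $\pi_Q$ is concentrated on $Q\times Q$ and has mass at most
\begin{equation}\label{eq:dyadic}
\eta(Q)\quad\text{at level }\ell_0,\qquad\sum_{Q'\text{ child of }Q}|\eta(Q')-\eta'(Q')|\quad\text{at levels }\ell<\ell_0 .
\end{equation}
For sample size $n$ we choose $2^{\ell_0}\asymp n^{1/\max(k,4)}$, so that
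\begin{equation}\label{eq:sum}
4^{-\ell_0}+n^{-1/2}\sum_{\ell<\ell_0}2^{\ell(k/2-2)}\le Cr_k(n)^2 .
\end{equation}
Below, $Q_0=[-2R,2R)^k$.

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Let $\gamma_i$ be the chosen empirical plans, and let $\kappa$ be their product kernel. Put $\pi=\zeta_m^{-1}\int\kappa(\cdot|x)\,\sigma^m(dx)$. Conditionally on the target samples, Lemma~\ref{lem:pair} applies to the functions $\kappa(Q|\cdot)$, $Q\in\mathcal Q_\ell$. With \eqref{eq:mass}, it gives
\[
\E\sum_{Q\in\mathcal Q_\ell}|\widehat\cS(Q)-\pi(Q)|\le C\sqrt{(2^{\ell d}+\log m)/m}.
\]
By \eqref{eq:dyadic} and \eqref{eq:sum},
\begin{equation}\label{eq:first}
\E\,W_2^2(\widehat\cS,\pi)\le C\bigl(r_d(m)^2+\sqrt{(\log m)/m}\bigr).
\end{equation}

It remains to compare $\pi$ with $\cS(\rho;\bmu)$. Given all the samples, draw independent triples $(X_i,Y_i,Z_i)$, where $(X_i,Y_i)\sim\gamma_i$ and $(Z_i,Y_i)$ follows the dyadic coupling of $\mu_i$ and $\mu_i^{n_i}$. Proposition~\ref{prop:core} applies conditionally with $F=f(X)/\zeta_m$, and $|F-f(X)|\le L^2|\zeta_m-1|$. Convexity of $\psi_i$ gives
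\[
\cF_i(X_i,Z_i)\le\cF_i(X_i,Y_i)+\ip{X_i-\nabla\psi_i(Z_i)}{Y_i-Z_i},
\]
where all terms are almost surely finite. By Lemma~\ref{lem:omega}(a), it follows that
\[
\cF_i(X_i,Z_i)\le2\cF_i(X_i,Y_i)+\omega_i(Z_i,2|Y_i-Z_i|).
\]
Averaging over the samples and using \eqref{eq:mass}, we obtain
\begin{equation}\label{eq:second}
\E\,W_2^2(\cS(\rho;\bmu),\pi)\le\frac Cm+C\sum_i\E\Bigl[\cF_i(X_i,Y_i)+|Y_i-Z_i|^2+\omega_i(Z_i,2|Y_i-Z_i|)\Bigr].
\end{equation}

Unconditionally, $X_i\sim\rho_i$ and $Y_i\sim\mu_i$. Therefore
\[
2\,\E\,\cF_i(X_i,Y_i)=\E\,W_2^2(\rho_i^m,\mu_i^{n_i})-W_2^2(\rho_i,\mu_i)\le Cr_{d_i}(\min(m,n_i))^2 .
\]
To get the inequality, discard observations from the larger sample and apply Lemma~\ref{lem:cost}. Discarding can only increase the expectation, by convexity of $W_2^2$. Note also that $r_{d_i}(m)\le Cr_d(m)$.

For the other two terms, let $Q\subset\R^{d_i}$ be a cube of level $\ell$, with diameter $t\asymp2^{-\ell}$ and volume $|Q|$. For $y,z\in Q$, Lemma~\ref{lem:omega}(b) gives
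\[
|y-z|^2+\omega_i(z,2|y-z|)\le c_Q:=t^2+2\inf_Q\omega_i(\cdot,3t).
\]
Lemma~\ref{lem:omega}(c) with $u=\mathbf 1_{Q_0}$ gives $\sum_{Q\in\mathcal Q_\ell}c_Q|Q|\le C4^{-\ell}$. By \eqref{eq:dyadic} and the density bound, the expected mass of $\pi_Q$ is at most $M|Q|$ at level $\ell_0$, and at most $C\sqrt{|Q|/n_i}$ at the other levels. So, by \eqref{eq:sum}, these two terms contribute at most $Cr_{d_i}(n_i)^2$. The theorem now follows from \eqref{eq:first} and \eqref{eq:second}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:tl}}
We argue as in \cite[Lemma 5.1]{Kim}. If $g$ is $\lambda$-Lipschitz, then $(u,v)\mapsto|v-g(u)|$ is $\sqrt{1+\lambda^2}$-Lipschitz. Its $L^2$ norms under $\cS(\rho;\bmu)$ and $\widehat\cS$ thus differ by at most $\sqrt{1+\lambda^2}\,W_2(\cS(\rho;\bmu),\widehat\cS)$. Apply this to $\widehat g$ and to a competitor $g$, and use Theorem~\ref{thm:stat}. \qed

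\section{Conclusion}
Regular dependence in the source can take the place of smooth Brenier potentials. For admissible targets, the shadow then has the sharp exponent $\frac23$ in its marginals, even when it is defined by kernels and the underlying plans are far less stable.

Two questions remain. The first is the best source exponent in Theorem~\ref{thm:main}(ii). The second is whether similar bounds hold for unbounded sources such as correlated Gaussians, whose density relative to the product of their marginals is neither bounded nor Lipschitz.

\end{document}
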